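# Optimality and Failure of the Generalized Likelihood Ratio Test for Regular Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Locke and Paschalidis locate a hazardous release with the Generalized Likelihood Ratio Test (GLRT) and give a variational condition for its Neyman-Pearson optimality under Markov observations. We determine when the GLRT is optimal for *regular* hidden Markov sources on a finite alphabet, a class that includes noisy observations of any chain with positive transitions. With a simple null, the GLRT attains a positive optimal exponent exactly when the fitted family contains one explicit tilted process. For compact regular families on both sides, we compute its exact Type-II exponent and obtain a necessary and sufficient condition for optimality. We then show that the GLRT over all $S$-state sources is not optimal, which answers a question going back to Zeitouni, Ziv, and Merhav. For every $S\ge2$, with a fair-coin null and a suitable Type-I exponent, it can attain an arbitrarily small fraction of the optimal exponent, whatever thresholds are used. For a regular pair of $S$-state sources, fitting extra states restores optimality if the log-likelihood ratio has finite memory. Otherwise no fixed number of states does so, except for at most $S-2$ Type-I exponents below the relative entropy rate.

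**Index Terms**—Composite hypothesis testing, hidden Markov models, finite-state sources, large deviations, source localization.

## I. INTRODUCTION

Locating a Chemical, Biological, Radiological, or Nuclear (CBRN) release from sensor readings can be cast as a series of tests between release scenarios. Wind and other conditions are uncertain, so each scenario is a family of probability laws. Locke and Paschalidis [1] compare two such families with the GLRT. Their main result [1, Theorem V.2] characterizes its optimality, for first-order Markov chains, by an inequality between two constrained minima of the relative entropy.

Sensors, however, make errors. If the concentration level is Markov and readings are flipped at random, as they are in the experiments of [1], the readings follow a *hidden* Markov model. The likelihood is then no longer a function of transition counts, and the theorem does not apply. One might expect that maximizing the likelihood over all hidden Markov models of the right size still gives an optimal test. We show that it does not.

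This paper makes three contributions.

1) We extend the optimality theorem from Markov chains with positive transitions to compact families of regular hidden Markov sources, and compute the exact exponent of the GLRT. For a simple null, the variational condition becomes a membership condition, valid for any compact fitted family (Theorem IV.3).
2) We exhibit binary $S$-state alternatives along which the optimal exponent tends to infinity while that of the GLRT over all $S$-state sources stays bounded (Theorem V.2).
3) For a regular null and a regular alternative, we show that finite memory of the log-likelihood ratio decides whether extra states make the GLRT optimal at every Type-I exponent (Theorem V.3).

Section II reviews earlier work and Section III sets up the problem. Section IV develops the optimality criterion, and Section V treats the class of all finite-state sources. Section VI concludes. Proofs are in the Appendices.

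*Notational Conventions:* Vectors are columns, a prime denotes transposition, and $\mathbf 1$ is the all-ones vector. Logarithms are natural. Juxtaposition of words is concatenation. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$. Constants $C$ may change from line to line but never depend on a word or its length.

## II. RELATED WORK

Hoeffding [2] gave an optimal test for iid observations, and Natarajan [3] treated Markov chains. Zeitouni, Ziv, and Merhav [4] found a necessary and sufficient condition for optimality of the GLRT, a simpler sufficient condition, and a family for which the GLRT fails. Their analysis was carried to composite nulls in [5] and to Markov families in [1]. They also stated a conjecture concerning optimality of the GLRT for the class of finite-state sources. We know of no published answer to that optimality question.

It is known for iid data that closure of the family under tilting toward the null suffices for optimality [4], [6]. Theorem IV.3(b) is the hidden Markov form of this fact. Our benchmark test in Proposition IV.2 adapts two known devices, enlarging the alternative [7] and using parameter-dependent thresholds [8]. Tests based on universal codes [9], [10] are another route to optimality, but do not decide whether the GLRT is optimal. Recent work concerns second-order terms [11], worst-case exponents [12], and sequential tests for observed chains [13].

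Our tilted processes are close to the matrix equilibrium states of Morris [14], who determines when such a state is iid. Béal et al. [15] detect finite Markov order through vanishing $2\times2$ minors. Appendix E applies a related idea to a ratio of two sources, together with an argument on zeros of exponential polynomials in the tradition of Ritt [16].

## III. PROBLEM FORMULATION

Readings lie in $\Sigma=\{0,\dots,d-1\}$, $d\ge2$. A *source* with $S$ states is a tuple $(\mathbf M_\sigma)_{\sigma\in\Sigma}$ of nonnegative $S\times S$ matrices with stochastic sum. The entry $M_\sigma(r,t)$ is the probability of emitting $\sigma$ while moving from state $r$ to state $t$. A source $G$ gives the word $y=y_1\cdots y_n$ the probability
$$G(y)=\boldsymbol\pi'\mathbf M_y\mathbf 1,\qquad \mathbf M_y=\mathbf M_{y_1}\cdots\mathbf M_{y_n},$$
where $\boldsymbol\pi$ is uniform. Let $\mathscr F_S$ be the compact set of all such sources. Each entry of $\mathbf M_y\mathbf 1$ is at most $S\,G(y)$, so
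$$G(xy)\le S\,G(x)G(y).\tag{1}$$

A family *contains* a process $Q$ if $Q(y)=\mathbf m'\mathbf M_y\mathbf 1$ for all $y$, for some member of the family and some probability vector $\mathbf m$. We call $Q$ *finite-state* if some $\mathscr F_N$ contains it.

A source is *regular* if, for some $\delta>0$ and all $\sigma,r,r',t$,
$$M_\sigma(r,t)\ge\delta M_\sigma(r',t),\qquad \mathbf M_\sigma\mathbf 1\ge\delta\mathbf 1.\tag{2}$$
Markov chains with positive transitions are regular. So are their outputs through any memoryless channel that can produce every symbol. A *regular family* is a nonempty compact subset of some $\mathscr F_S$ satisfying (2) with a common $\delta$.

In each argument we use one $\delta$ for all regular sources involved and put $B=\log(1/\delta)$. For a regular source $P$, the entries of $\mathbf M_y\mathbf 1$ are within a factor $1/\delta$ of each other. Hence
$$\delta\le\frac{P(xy)}{P(x)P(y)}\le\frac1\delta,\qquad P(y)\ge\delta^{|y|}.\tag{3}$$

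As in [1], scenarios $L_j$ (the null) and $L_i$ correspond to families $\Omega_j$ and $\Omega_i$. A test is a sequence of sets $\mathscr S_n\subset\Sigma^n$ on which $L_i$ is declared. Its errors are $\alpha_n(P)=P(\mathscr S_n)$ and $\beta_n(R)=1-R(\mathscr S_n)$. Its *exponent at $R$* is $\liminf_n-\frac1n\log\beta_n(R)$.

**Definition 1** *Fix $\lambda>0$. A test is feasible if*
$$\limsup_{n\to\infty}\tfrac1n\log\alpha_n(P)\le-\lambda\qquad\forall P\in\Omega_j.$$
*It is optimal at $R$ if it is feasible and no feasible test has a larger exponent at $R$. It is optimal if this holds at every $R\in\Omega_i$.*

This is the criterion of [1], with the weak inequality that appears in the conclusion of its theorem. The GLRT with thresholds $\lambda_n$ declares $L_i$ when
$$X_n(y)=\frac1n\log\frac{\hat G(y)}{\sup_{P\in\Omega_j}P(y)}\ge\lambda_n,\qquad \hat G(y)=\sup_{G\in\Omega_i}G(y).$$
The choice in [1] is $\lambda_n=\lambda$. For regular families and for $\mathscr F_N$, other conventions on the initial state change $X_n$ by $O(1/n)$, which affects none of our results.

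## IV. OPTIMALITY OF THE GLRT

### A. Tilted processes

Let $P$ be regular. Each $\mathbf M_\sigma$ maps the positive cone into a set of diameter at most $2B$ in Hilbert's projective metric, so it is a strict contraction of that metric [17]. Therefore, for $\xi\in\Sigma^{\mathbb N}$,
$$\mathbf q_P(\xi)=\lim_n\frac{\mathbf M_{\xi_1\cdots\xi_n}\mathbf 1}{P(\xi_1\cdots\xi_n)},\qquad \varphi_P(\sigma\xi)=\log\boldsymbol\pi'\mathbf M_\sigma\mathbf q_P(\xi)$$
are well defined and Hölder continuous. Write $\varphi^{(n)}$ for the sum of $\varphi$ over the shifts of order $0,\dots,n-1$. Telescoping gives, for $y\in\Sigma^n$ and uniformly in $\xi$,
$$\exp\varphi_P^{(n)}(y\xi)=\boldsymbol\pi'\mathbf M_y\mathbf q_P(\xi)\asymp P(y).\tag{4}$$

We use the Ruelle-Perron-Frobenius theorem and the analyticity of pressure in the following form; see [18, Ch. 1] and [19, Chs. 2–4].

**Theorem IV.1** *Let $\varphi_1,\dots,\varphi_k$ be real Hölder functions on $\Sigma^{\mathbb N}$, and let $\varphi=\sum_lt_l\varphi_l$ with $\mathbf t\in\mathbb R^k$. There are a number $\Psi(\mathbf t)$, a probability measure $\nu$, and a continuous $h>0$ such that $Q=h\nu$ is a stationary ergodic probability measure and*
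$$Q(y)=e^{-n\Psi(\mathbf t)}\int h(y\xi)\exp\varphi^{(n)}(y\xi)\,d\nu(\xi),\qquad y\in\Sigma^n.\tag{5}$$
*The function $\Psi$ is convex and real analytic, with $\partial\Psi/\partial t_l=\int\varphi_l\,dQ$.*

For regular $P$ and $R$, take $\varphi=(1-s)\varphi_P+s\varphi_R$. This defines a function $\psi(s)=\psi_{P,R}(s)$ and a *tilted process* $Q_s$ with
$$Q_s(y)\asymp e^{-n\psi(s)}P(y)^{1-s}R(y)^s.\tag{6}$$
Put $\ell_n=\ell_n^{P,R}=\frac1n\log(R/P)$. Then $|\ell_n|\le B$, $|\psi'|\le B$, and $\psi(0)=\psi(1)=0$. By the ergodic theorem, $\ell_n\to\psi'(s)$ almost surely under $Q_s$. Consequently, almost surely under $Q_s$,
$$\begin{aligned}\tfrac1n\log(Q_s/P)&\to a(s):=s\psi'(s)-\psi(s),\\ \tfrac1n\log(Q_s/R)&\to b(s):=(s-1)\psi'(s)-\psi(s).\end{aligned}\tag{7}$$

The relative entropy rate is $D(R\|P)=a(1)$. If it is positive, then $\psi$ is analytic and not affine, hence strictly convex. On $[0,1]$, $a$ then increases strictly from $0$ and $b$ decreases strictly to $0$. For $0<\lambda<D(R\|P)$, let $s_\lambda\in(0,1)$ solve $a(s)=\lambda$. We call $Q^\lambda_{P,R}=Q_{s_\lambda}$ the *boundary process*. Define
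$$e(\lambda;P,R)=\sup_{0<s\le1}\frac{-(1-s)\lambda-\psi(s)}{s},\qquad E(\lambda,R)=\min_{P\in\Omega_j}e(\lambda;P,R).\tag{8}$$
The fraction has derivative $(\lambda-a(s))/s^2$. Thus $e=b(s_\lambda)>0$ if $\lambda<D(R\|P)$, and $e=0$ otherwise. For a regular family $\Omega_j$, Lemma A.1 makes $e$ lower semicontinuous in $P$, so the minimum is attained. We call the minimizers *least favorable* for $R$.

### B. The optimality criterion

We first identify the benchmark. The proof is in Appendix B.

**Proposition IV.2** *Let $\Omega_i$ and $\Omega_j$ be regular families. No feasible test has exponent above $E(\lambda,R)$ at $R\in\Omega_i$. The test that declares $L_i$ when*
$$\inf_{P\in\Omega_j}\ \sup_{G\in\Omega_i,\ 0\le s\le1}\big[s\,\ell_n^{P,G}-\psi_{P,G}(s)\big]\ge\lambda\tag{9}$$
*is feasible and attains $E(\lambda,R)$ at every $R\in\Omega_i$.*

Taking $\Omega_i=\{R\}$ shows that $E(\lambda,R)$ is the optimal exponent at any regular $R$. To describe the GLRT when $\Omega_i$ is regular, put
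$$Z(\tau;P,R)=\sup\Big\{-\tau\sum_{l}\mu_l-\lim_n\frac1n\log\sum_{y\in\Sigma^n}R(y)\prod_{l}\Big(\frac{P(y)}{G_l(y)}\Big)^{\mu_l}\Big\}.\tag{10}$$
The supremum is over finite lists $G_1,\dots,G_k\in\Omega_i$ and weights $\mu_l\ge0$. The limit exists by (4) and (5). Our main theorem is proved in Appendix C.

**Theorem IV.3** *Let $\Omega_j$ be a regular family, let $\Omega_i\subset\mathscr F_N$ be nonempty and compact, and suppose $\liminf\lambda_n\ge\lambda>0$. Then the GLRT is feasible. For every regular $R$ with $E(\lambda,R)>0$, the following hold.*

*(a) If the GLRT is optimal at $R$, then $\Omega_i$ contains $Q^\lambda_{P,R}$ for every least favorable $P$.*

*(b) If $\lambda_n\to\lambda$ and $\Omega_i$ contains $Q^\lambda_{P,R}$ for every $P\in\Omega_j$, then the GLRT is optimal at $R$. Thus, for $\Omega_j=\{P\}$ and $\lambda_n\to\lambda$, it is optimal at $R$ if and only if $\Omega_i$ contains $Q^\lambda_{P,R}$.*

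*(c) If $\lambda_n\to\lambda$ and $\Omega_i$ is regular, then*
$$\lim_n-\tfrac1n\log\beta_n(R)=\inf_{P\in\Omega_j}Z(\lambda;P,R).$$
*In this case the GLRT is optimal at $R$ if and only if $\Omega_i$ contains $Q^\lambda_{P,R}$ for each least favorable $P$, and $Z(\lambda;P,R)\ge E(\lambda,R)$ for every other $P\in\Omega_j$.*

When $E(\lambda,R)=0$, every feasible test is optimal at $R$. Part (c) therefore characterizes optimality for all regular families, including the families of [1] when their transitions are positive.

The criterion is restrictive. If a regular $G$ realizes $Q^\lambda_{P,R}$, then $D(G\|P)=\lambda$ by (7). So for finite regular families, the GLRT with threshold $\lambda$ can attain a positive optimal exponent for at most $|\Omega_i||\Omega_j|$ values of $\lambda$.

## V. THE CLASS OF ALL FINITE-STATE SOURCES

Now let $\Omega_j=\{P\}$ and $\Omega_i=\mathscr F_N$. We call the resulting test the *$N$-state GLRT*. Its thresholds cannot be lowered asymptotically.

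**Lemma V.1** *Let $P$ and $R$ be regular with at most $N$ states, and let $0<\lambda<D(R\|P)$. If the $N$-state GLRT is feasible, then $\liminf\lambda_n\ge\lambda$.*

The loss can be unbounded even when the fitted class includes the true source. The lemma and the next theorem are proved in Appendix D.

**Theorem V.2** *Let $\Sigma=\{0,1\}$, let $P$ be the fair coin, and let $S\ge2$. There are sources $R_\eta\in\mathscr F_S$, $0<\eta\le1/2$, with all entries positive, and a nonempty open interval of values $\lambda>0$, for which*
$$\lim_{\eta\to0}E(\lambda,R_\eta)=\infty,$$
*while every feasible $S$-state GLRT has exponent at most $\log4$ at every $R_\eta$.*

One may try to repair the test by fitting more states. Say that $(P,R)$ has *memory $k$* if, for some $g:\Sigma^{k+1}\to\mathbb R$, the difference
$$\log\frac{R(y)}{P(y)}-\sum_{t=k+1}^{|y|}g(y_{t-k}\cdots y_t)$$
is bounded over all words $y$. If there is no such $k$, the pair has *infinite memory*. The next two results are proved in Appendix E.

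**Theorem V.3** *Let $P$ and $R$ be regular with at most $S$ states, $S\ge2$.*

*(a) If $(P,R)$ has memory $k$ and $N\ge Sd^k$, the $N$-state GLRT with threshold $\lambda$ is optimal at $R$ for every $\lambda>0$.*

*(b) If $(P,R)$ has infinite memory, then $D(R\|P)>0$. For all but at most $S-2$ values of $\lambda\in(0,D(R\|P))$, no $N\ge S$ and no thresholds make the $N$-state GLRT optimal at $R$. For every $S\ge 2$, some binary pair has exactly $S-2$ exceptional values.*

**Corollary V.4** *(a) Let $R$ be a two-state chain with a positive invertible transition matrix, observed through a binary memoryless channel with positive, distinct rows. Let $P$ be a binary iid or first-order Markov source with positive probabilities. For every $\lambda$ in the nonempty interval $(0,D(R\|P))$, no $N$-state GLRT with $N\ge2$ is optimal at $R$.*

*(b) If $S\ge2$ and $P$ is regular with at most $S$ states, then Theorem V.3(b) applies to Lebesgue-almost every $R\in\mathscr F_S$.*

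Part (a) covers a correlated binary Markov concentration level, with positive transitions, whose readings are flipped independently with a probability in $(0,1/2)$.

## VI. CONCLUSIONS

For regular sources, the GLRT with threshold $\lambda$ can attain a positive optimal exponent only if its family contains a boundary process. Tilting preserves the Markov property, but it almost always leads out of the class of finite-state sources. The GLRT over that class is therefore suboptimal, and its loss can be unbounded. Test (9) removes the loss for regular families by optimizing over one more scalar. Null sources and true alternatives that violate (2) are not covered here.

## APPENDIX A: THREE LEMMAS

**Lemma A.1** *Let $\varepsilon>0$. Any two sufficiently close members $P,\tilde P$ of a regular family satisfy $|\log P(y)-\log\tilde P(y)|\le\varepsilon|y|$ for all words $y$.*

*Proof:* Choose $k\ge4B/\varepsilon$ and cut $y$ into blocks of length at most $k$, using at most $|y|/k$ cuts. By (3), replacing both probabilities by products over the blocks changes the difference of logarithms by at most $\varepsilon|y|/2$. The finitely many block log-probabilities are uniformly continuous on the family. For close sources each differs by at most $\varepsilon/2$. ∎

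A regular family thus has a finite *$\varepsilon$-net* in this sense. By (6), moving $P$ or $R$ to its net point changes $\psi(s)$ by at most $\varepsilon|1-s|$ or $\varepsilon|s|$, respectively.

**Lemma A.2** *Let $P$ and $R$ be regular.*

*(i) If $A_n\subset\Sigma^n$ and $Q_s(A_n)\ge1/2$ along a subsequence, then along it $P(A_n)\ge e^{-na(s)-o(n)}$ and $R(A_n)\ge e^{-nb(s)-o(n)}$.*

*(ii) If $0<\lambda<D(R\|P)$, $s=s_\lambda$, and $\varepsilon>0$, then*
$$R[s\ell_n-\psi(s)\le\lambda+\varepsilon]\le C\exp\{-n[e(\lambda;P,R)-2B\varepsilon/\lambda]\}.$$

*Proof:* For (i), intersect $A_n$ with the set on which both quantities in (7) are within $\varepsilon$ of their limits. The intersection eventually has $Q_s$-probability at least $1/4$. Sum $P$ and $R$ over it and let $\varepsilon\to0$.

For (ii), put $\tau=(\lambda+\varepsilon+\psi(s))/s$. By (6),
$$R[\ell_n\le\tau]\le e^{n(1-s)\tau}\sum_yP(y)^{1-s}R(y)^s\le Ce^{n[(1-s)\tau+\psi(s)]}.$$
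The last bracket equals $-e(\lambda;P,R)+\varepsilon(1-s)/s$. Finally, $\lambda=a(s)\le2Bs$. ∎

The next lemma turns non-membership into an exponential gap. It needs no positivity of the family.

**Lemma A.3** *Let $Q$ be stationary and ergodic with $Q(xy)\le C_0Q(x)Q(y)$. If the compact family $\Omega_i\subset\mathscr F_N$ does not contain $Q$, then for some $c>0$,*
$$\sum_{y\in\Sigma^n}\sqrt{Q(y)\hat G(y)}\le Ce^{-cn}.$$

*Proof:* Fix $G\in\Omega_i$. Its state chain almost surely enters a recurrent class. The frequency of each word $w$ in the output then tends to $\mathbf m'\mathbf M_w\mathbf 1$, where $\mathbf m$ is the stationary law of that class. Under $Q$ the frequencies tend to $Q(w)$. Since $Q$ differs from each of these finitely many laws, $G$ and $Q$ are mutually singular on $\Sigma^{\mathbb N}$. Hence $\sum_{y\in\Sigma^k}\sqrt{Q(y)G(y)}\to0$ as $k\to\infty$.

For a neighborhood $U$ of $G$, put
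$$H_n=\sqrt{C_0N}\sum_{y\in\Sigma^n}\Big(Q(y)\sup_{\tilde G\in U}\tilde G(y)\Big)^{1/2}.$$
Choose $k$ large and then $U$ small, so that $H_k\le1/2$. By (1), $H_{m+n}\le H_mH_n$, so $H_n\le C2^{-n/k}$. Cover $\Omega_i$ by finitely many such neighborhoods and add the bounds. ∎

Every $Q_s$ satisfies the hypothesis on $Q$, by (3) and (6). In particular, if a source $G$ satisfies $G\asymp Q_s$, then $\{G\}$ contains $Q_s$.

## APPENDIX B: PROOF OF PROPOSITION IV.2

Take a feasible test, $P\in\Omega_j$, and $s\in[0,1]$ with $a(s)<\lambda$. Lemma A.2(i) forces $Q_s(\mathscr S_n)<1/2$ for large $n$. Applied to the complement, it bounds the exponent at $R$ by $b(s)$. The infimum over such $s$ and $P$ is $E(\lambda,R)$.

For feasibility of (9), fix $P$. Take an $\varepsilon$-net of $\Omega_i$ and a grid of mesh at most $\varepsilon/B$ in $[0,1]$. If (9) holds, then $s\ell_n^{P,G}-\psi_{P,G}(s)\ge\lambda-5\varepsilon$ for one of the finitely many resulting pairs $(G,s)$. By Markov's inequality and (6), each such event has $P$-probability at most $Ce^{-n(\lambda-5\varepsilon)}$. Let $\varepsilon\to0$.

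Finally, suppose $E(\lambda,R)>0$, since otherwise nothing remains to prove. If (9) fails, some $P$ in an $\varepsilon$-net of $\Omega_j$ satisfies $s\ell_n^{P,R}-\psi_{P,R}(s)\le\lambda+2\varepsilon$ for all $s\in[0,1]$. Lemma A.2(ii) and a union bound give exponent at least $E(\lambda,R)-4B\varepsilon/\lambda$. Let $\varepsilon\to0$. ∎

## APPENDIX C: PROOF OF THEOREM IV.3

*Feasibility.* The joint probability of a word and a state path depends only on the counts of the $dN^2$ triples (symbol, old state, new state). One source maximizes this probability for all word-path pairs with given counts, so their maximal probabilities sum to at most $1$. Hence $\sum_y\hat G(y)\le(n+1)^{dN^2}$. On $\mathscr S_n$ we have $P\le e^{-n\lambda_n}\hat G$, and therefore $\alpha_n(P)\le(n+1)^{dN^2}e^{-n\lambda_n}$.

*Part (a).* Let $P$ be least favorable, put $s=s_\lambda$, and suppose $\Omega_i$ does not contain $Q_s$. Take $c$ from Lemma A.3. Choose $t\in(s,1)$ with $B(t-s)\le c/2$ and $a(t)\le\lambda+c/4$. By (6), $Q_t\le Ce^{2Bn(t-s)}Q_s$, so
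$$\sum_y\sqrt{Q_t(y)\hat G(y)}\le Ce^{-cn/2}.$$
Markov's inequality gives $Q_t[\hat G>e^{-cn/2}Q_t]\le Ce^{-cn/4}$. By (7), with $Q_t$-probability tending to one,
$$X_n\le\tfrac1n\log(\hat G/P)\le a(t)-c/2+o(1)\le\lambda-c/4+o(1).$$
For large $n$ the GLRT declares $L_j$ on this event. By Lemma A.2(i), its exponent at $R$ is at most $b(t)<b(s)=E(\lambda,R)$.

*Part (b).* Let $n$ be large. If $L_j$ is declared, then
$$\hat G(y)\le e^{n(\lambda+2\varepsilon)}P(y)\quad\text{for some $P$ in an $\varepsilon$-net of }\Omega_j.\tag{11}$$
Containment gives $Q^\lambda_{P,R}\le N\hat G$. With (6) and (11), this yields $s\ell_n^{P,R}-\psi_{P,R}(s)\le\lambda+3\varepsilon$ at the value $s=s_\lambda$ of that pair. Apply Lemma A.2(ii), sum over the net, and let $\varepsilon\to0$.

*Part (c).* The function $Z(\cdot\,;P,R)$ is convex, nonincreasing, and nonnegative. Since $R\ge\delta^nP$, Jensen's inequality under $P$ shows that the sum over $y$ in (10) is at least $\delta^n$. Thus $Z(0;P,R)\le B$. It follows that $Z$ is Lipschitz on $[\lambda/2,\infty)$ with constant $2B/\lambda$, uniformly in $P$.

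Fix $P$ and a finite set $F=\{G_1,\dots,G_k\}\subset\Omega_i$, and put $\mathbf V_n=(\ell_n^{P,G_l})_{l\le k}$. By Theorem IV.1, the limit
$$\Lambda(\mathbf t)=\lim_n\tfrac1n\log\sum_yR(y)e^{n\mathbf t'\mathbf V_n(y)}$$
is finite and differentiable on $\mathbb R^k$. The Gärtner-Ellis theorem [20, Theorem 2.3.6] then gives a large deviation principle for $\mathbf V_n$ under $R$, with the convex conjugate $\Lambda^*$ as rate function. As $\Lambda$ is finite everywhere, Fenchel duality gives
$$Z_F(\tau):=\inf_{\mathbf v\le\tau\mathbf 1}\Lambda^*(\mathbf v)=\sup_{\boldsymbol\mu\ge\mathbf 0}\big[-\tau\boldsymbol\mu'\mathbf 1-\Lambda(-\boldsymbol\mu)\big].$$
In particular, $\sup_FZ_F(\tau)=Z(\tau;P,R)$.

If $F$ is an $\varepsilon$-net and $n$ is large, the event $\mathbf V_n<(\lambda-2\varepsilon)\mathbf 1$ forces the decision $L_j$. The large deviation lower bound gives, for every $P$,
$$\limsup-\tfrac1n\log\beta_n(R)\le Z(\lambda-3\varepsilon;P,R).$$
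Conversely, (11) implies $\mathbf V_n\le(\lambda+2\varepsilon)\mathbf 1$ for that $P$ and every $F$. The large deviation upper bound and a union bound give
$$\liminf-\tfrac1n\log\beta_n(R)\ge\inf_PZ(\lambda+2\varepsilon;P,R).$$
Letting $\varepsilon\to0$ proves the formula.

Now apply the formula and parts (a) and (b) to each singleton $\{P\}$. They show that $Z(\lambda;P,R)\le e(\lambda;P,R)$, with equality exactly when $\Omega_i$ contains $Q^\lambda_{P,R}$. The stated criterion follows. ∎

## APPENDIX D: PROOFS OF LEMMA V.1 AND THEOREM V.2

*Proof of Lemma V.1:* Suppose $\lambda_n\le\tau$ along a subsequence, where $0<\tau<\lambda$. Pad $P$ and $R$ to $N$ states by adding zero columns and copying a row. This changes word probabilities by bounded factors. The constraints (2) are linear, so the segment between the two padded tuples is a regular family.

On this segment $\psi_{P,G}(s)$ is continuous in $G$ by Lemma A.1. So is $D(G\|P)=\psi'_{P,G}(1)$, because derivatives of convex functions converge when the functions converge pointwise to a differentiable limit. Choose $G$ on the segment with $\tau<D(G\|P)<\lambda$.

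Under the process $Q_1$ of the pair $(P,G)$, we have $X_n\ge\ell_n^{P,G}\to D(G\|P)$. Along the subsequence, Lemma A.2(i) gives $\alpha_n(P)\ge e^{-nD(G\|P)-o(n)}$. This contradicts feasibility. ∎

*Proof of Theorem V.2:* Call a word *allowed* if it has no factor $10^m1$ with $1\le m<S$. We show that an $S$-state source generates exactly these words, but that their maximum entropy law [21] needs more than $S$ states.

*Step 1: the alternatives.* Define $R_0$ on states $1,\dots,S$ as follows.

- State $1$ emits $1$ and stays, or emits $0$ and moves to state $2$, each with probability $1/2$.
- A state $1<r<S$ emits $0$ and moves to $r+1$.
- State $S$ emits $0$, and stays or moves to state $1$, each with probability $1/2$.

Then $R_0(y)\ge2^{-n}/S$ for allowed $y\in\Sigma^n$, and $R_0(y)=0$ otherwise. Let $R_\eta$ have matrices $(1-\eta)\mathbf M_\sigma+\frac{\eta}{2S}\mathbf 1\mathbf 1'$. For allowed $y$ and $\eta\le1/2$,
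$$R_\eta(y)\ge4^{-n}/S.\tag{12}$$

*Step 2: a process outside $\mathscr F_S$.* On vertices $0,\dots,S$, draw edges labeled $0$ from each $r$ to $\min(r+1,S)$. Draw edges labeled $1$ from $0$ to $0$ and from $S$ to $0$. Let $\mathbf A_0,\mathbf A_1$ be the two adjacency matrices. Their sum is irreducible and has both $1$ and $2$ as row sums, so its Perron root $\rho$ lies in $(1,2)$. With left and right Perron vectors normalized by $\mathbf u'\mathbf v=1$, put
$$Q(y)=\rho^{-n}\mathbf u'\mathbf A_y\mathbf v.$$
This is the output law of a stationary irreducible chain, so it is ergodic. Paths in the graph spell exactly the allowed words, and each row of $\mathbf A_y$ has sum $0$ or $1$. Hence $Q(y)\asymp\rho^{-n}$ on allowed words and $Q(y)=0$ elsewhere. In particular, $Q(xy)\le C_0Q(x)Q(y)$, and the number of allowed words of length $n$ is $\asymp\rho^n$.

Directly from the graph, $Q(10^m1)$ is a positive constant times $\rho^{-m}\chi(m)$, where $\chi(m)=0$ for $1\le m<S$ and $\chi(m)=1$ otherwise. If $\mathscr F_S$ contained $Q$, the Cayley-Hamilton theorem would give a recurrence
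$$\sum_{k=0}^Sc_k\chi(m+k)=0\quad(m\ge0),\qquad c_S=1.$$
Taking $m=S$ gives $\sum_kc_k=0$, so $1-\chi$ satisfies the same recurrence. Applying it to $1-\chi$ at $m=S-1,\dots,0$ gives in turn $c_0=\dots=c_{S-1}=0$. Then $\sum_kc_k=1$, a contradiction.

*Step 3: the GLRT.* Take $c$ from Lemma A.3 for $Q$ and $\mathscr F_S$. Put $\lambda_*=\log(2/\rho)$ and fix $\lambda$ with $\max(0,\lambda_*-c)<\lambda<\lambda_*$. By Markov's inequality, $\hat G\le e^{-cn}Q$ with $Q$-probability tending to one. On that event, $X_n\le\lambda_*-c+O(1/n)$. If $\liminf\lambda_n\ge\lambda$, the GLRT therefore declares $L_j$ on at least $\rho^n/C$ allowed words for large $n$. By (12), its exponent at $R_\eta$ is at most $\log(4/\rho)<\log4$.

*Step 4: the optimal exponent.* Fix $s\in(0,1)$. By (1), for every $k$,
$$\psi_{P,R_\eta}(s)\le\frac1k\log\Big(S\,2^{-k(1-s)}\sum_{y\in\Sigma^k}R_\eta(y)^s\Big).$$
As $\eta\to0$, the sum tends to $\sum_yR_0(y)^s$, which is at most $(C\rho^k)^{1-s}$ by Hölder's inequality. Letting $k\to\infty$ gives $\limsup_{\eta\to0}\psi_{P,R_\eta}(s)\le-(1-s)\lambda_*$. By (8),
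$$\liminf_{\eta\to0}E(\lambda,R_\eta)\ge\frac{1-s}{s}(\lambda_*-\lambda).$$
Letting $s\to0$ shows that $E(\lambda,R_\eta)\to\infty$. In particular, $D(R_\eta\|P)>\lambda$ for small $\eta$. By Lemma V.1, Step 3 applies to every feasible choice of thresholds. ∎

## APPENDIX E: PROOFS OF THEOREM V.3 AND COROLLARY V.4

### A. Finite memory

Suppose $(P,R)$ has memory $k$, and fix $s$. Use states $(r,w)$, where $r$ is a state of $P$ and $w\in\Sigma^k$. Let $\mathbf A_\sigma$ have the entry $M^P_\sigma(r,t)e^{sg(w\sigma)-\psi(s)}$ from $(r,w)$ to $(t,\tilde w)$, where $\tilde w$ consists of the last $k$ symbols of $w\sigma$. All other entries are zero. By (6), every entry of $\mathbf A_y\mathbf 1$ is $\asymp Q_s(y)$.

With $\mathbf A=\sum_\sigma\mathbf A_\sigma$, it follows that $\mathbf A^n\mathbf 1\asymp\mathbf 1$. A limit point $\mathbf h$ of the Cesàro averages of these vectors is positive and satisfies $\mathbf A\mathbf h=\mathbf h$. The matrices $\operatorname{diag}(\mathbf h)^{-1}\mathbf A_\sigma\operatorname{diag}(\mathbf h)$ thus form a source $G\asymp Q_s$ with at most $Sd^k$ states. By Lemma A.3, $\mathscr F_N$ contains $Q_s$ for $N\ge Sd^k$. Theorem IV.3(b) now proves Theorem V.3(a), the case $E(\lambda,R)=0$ being immediate.

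### B. Infinite memory

For a regular source and a nonempty word $w$, each column of $\mathbf M_w$ is zero or positive, and some column is positive. Apply Perron's theorem to the block indexed by the positive columns. It gives a simple, strictly dominant eigenvalue $\rho_w>0$ with
$$\rho_w^{-m}\mathbf M_w^m\to\mathbf v_w\mathbf u_w',\qquad \mathbf v_w>\mathbf 0,\quad\mathbf 0\ne\mathbf u_w\ge\mathbf 0.$$
Let $p(y)=\mathbf u_0'\mathbf M_y\mathbf v_0$ for the source $P$, and let $r(y)$ be the same expression for $R$. Then $p\asymp P$ and $r\asymp R$.

For words $x,w,y$ with $w$ nonempty, define from $P$ the positive sequence
$$f_0(m)=\frac{p(xw^my)}{\rho_w^m\,(\mathbf u_0'\mathbf M_x\mathbf v_w)(\mathbf u_w'\mathbf M_y\mathbf v_0)}.$$
Define $f_1$ likewise from $R$, and put $f_s=f_0^{1-s}f_1^s$. For $s\in\{0,1\}$ and $m\ge S$, the Jordan form gives a finite expansion
$$f_s(m)=1+\sum_{0<|\gamma|<1}c_{s,\gamma}(m)\gamma^m,\tag{13}$$
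where the nonzero polynomials $c_{s,\gamma}$ satisfy $\sum_\gamma(1+\deg c_{s,\gamma})\le S-1$.

**Lemma E.1** *If $f_0(S)=f_1(S)$ for every triple $(x,w,y)$, then $(P,R)$ has finite memory.*

*Proof:* Put $L=r/p$. Call a word $w$ *separating* if the array $(L(xwy))_{x,y}$ has rank one. Equivalently, for all $x,\tilde x,y,\tilde y$, the product
$$r(xwy)\,r(\tilde xw\tilde y)\,p(xw\tilde y)\,p(\tilde xwy)\tag{14}$$
is unchanged when $y$ and $\tilde y$ are exchanged. By hypothesis, $w^S$ is separating for every nonempty $w$.

Let $\mathbf T_w=\mathbf M^R_w\otimes\mathbf M^R_w\otimes\mathbf M^P_w\otimes\mathbf M^P_w$. The difference between (14) and its exchanged version is $\mathbf U(x,\tilde x)'\mathbf T_w\mathbf V(y,\tilde y)$. Here $\mathbf U'$ is the tensor product of the four left factors of the form $\mathbf u_0'\mathbf M_x$. The vector $\mathbf V$ is the difference of the two tensor products of right factors of the form $\mathbf M_y\mathbf v_0$. They satisfy
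$$\mathbf U(x,\tilde x)'\mathbf T_w=\mathbf U(xw,\tilde xw)',\qquad \mathbf T_w\mathbf V(y,\tilde y)=\mathbf V(wy,w\tilde y).$$
Hence each $\mathbf T_w$ acts on the span of the vectors $\mathbf V$, modulo its subspace annihilated by all $\mathbf U'$. This quotient has dimension at most $k=S^4$. The action of $\mathbf T_w$ is zero exactly when $w$ is separating.

The induced operators thus form a semigroup of nilpotent operators. Levitzki's theorem [22, Ch. 2] states that such a semigroup on a finite-dimensional space is simultaneously strictly triangularizable. So every word $w$ of length $k$ is separating, and
$$\frac{L(xw\sigma)}{L(xw)}=\frac{L(w\sigma)}{L(w)}\qquad\text{for all }x,\sigma.$$
Let $g(w\sigma)$ be the logarithm of the right side. Telescoping, with $L\asymp R/P$, gives memory $k$. ∎

**Lemma E.2** *If $f_0(S)\ne f_1(S)$ for some triple $(x,w,y)$, then $Q_s$ is finite-state for at most $S-2$ values of $s\in(0,1)$.*

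*Proof:* We use the following uniqueness fact. Suppose a finite sum $\sum_\gamma c_\gamma(m)\gamma^m$, with distinct bases and polynomial coefficients, is $O(\varepsilon^m)$. Then $c_\gamma=0$ whenever $|\gamma|>\varepsilon$. Otherwise its generating function would have a pole at $1/\gamma$, inside its disc of convergence.

*Step 1: a recurrence.* For any word $z$, and for either source, we have uniformly in $\xi$, as $k\to\infty$,
$$\rho_0^{-2k}\boldsymbol\pi'\mathbf M_0^k\mathbf M_z\mathbf M_0^k\mathbf q(\xi)\to(\boldsymbol\pi'\mathbf v_0)(\mathbf u_0'\mathbf M_z\mathbf v_0)(\mathbf u_0'\mathbf q(\xi)).$$
Also $h(0^kz0^k\xi)\to h(000\cdots)$ uniformly. By (4) and (5), there are $\kappa,C>0$, independent of $z$, such that
$$\kappa^kQ_s(0^kz0^k)\to Ce^{-|z|\psi(s)}p(z)^{1-s}r(z)^s.\tag{15}$$

Suppose $Q_s$ is finite-state and take $z=xw^my$. By the Cayley-Hamilton theorem, the left side of (15) satisfies a monic linear recurrence in $m$ whose constant coefficients do not depend on $k$. So does the limit. Dividing by a geometric sequence shows that $f_s$ also satisfies a monic linear recurrence. Since $f_s\to1$ exponentially fast, the uniqueness fact gives an expansion of the form (13) for large $m$, with no bound on the degrees.

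*Step 2: interpolation.* Let $I\subset(0,1)$ be any finite set of values for which $Q_s$ is finite-state. The bases in (13), over all $s\in I\cup\{0,1\}$, generate a finitely generated subgroup of $\mathbb C^\times$. For some integer $J\ge1$, its $J$th powers form a free abelian group $\Gamma$. Choosing logarithms on a basis gives a homomorphism $\omega:\Gamma\to(\mathbb C,+)$ with $e^{\omega(\zeta)}=\zeta$. Define the entire functions
$$F_s(t)=1+\sum_\gamma c_{s,\gamma}(S+Jt)\,\gamma^Se^{t\omega(\gamma^J)}.$$
Then $F_s(m)=f_s(S+Jm)$ for large integers $m$, and $F_0(0)\ne F_1(0)$. Each $F_s$ tends to $1$ as $t\to+\infty$ along the reals.

For $s\in I$ and large real $t$, put
$$H=\log F_s-(1-s)\log F_0-s\log F_1,$$
using principal logarithms. This function vanishes at large integers. Expand the logarithms about $1$. The expansion converges absolutely for large $t$, and since $\omega$ is a homomorphism it can be regrouped as
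$$H(t)=\sum_{\zeta\in\Gamma}d_\zeta(t)e^{t\omega(\zeta)}.$$
Each $d_\zeta$ is a polynomial, because only finitely many products of the bases $\gamma^J$ have a given modulus.

Truncating the logarithmic series after $K$ terms causes an error $O(\vartheta^{Kt})$, with $\vartheta<1$ independent of $K$. The truncated sum is therefore $O(\vartheta^{Km})$ at integers $m$. For fixed $\zeta$ and large $K$, its coefficient at $\zeta$ is $d_\zeta$, and $|\zeta|>\vartheta^K$. The uniqueness fact gives $d_\zeta=0$. Thus $H(t)=0$ for all large real $t$. Differentiation and analytic continuation yield
$$\frac{F_s'}{F_s}=(1-s)\frac{F_0'}{F_0}+s\frac{F_1'}{F_1}\tag{16}$$
as meromorphic functions on $\mathbb C$, where primes denote derivatives.

*Step 3: zeros.* Suppose $F_0$ and $F_1$ had the same zeros, with the same multiplicities. Both have order at most one, so Hadamard's factorization gives $F_1/F_0=e^{\alpha t+\beta}$. This ratio tends to $1$ along the positive reals, so it is identically $1$. That contradicts $F_0(0)\ne F_1(0)$.

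Hence at some point their orders of vanishing $n_0,n_1$ differ. By the degree bound after (13), both functions are nonzero solutions of constant-coefficient linear differential equations of order at most $S$. Therefore $0\le n_0,n_1\le S-1$. Taking residues in (16) gives $s(n_1-n_0)\in\mathbb Z$ for every $s\in I$. So $|I|\le|n_1-n_0|-1\le S-2$. ∎

*Proof of Theorem V.3(b), except sharpness:* If $D(R\|P)=0$, convexity gives $\psi(1/2)=0$, so $\sum_y\sqrt{Q_0(y)Q_1(y)}\asymp1$. The ergodic laws $Q_0,Q_1$ are then not singular, hence equal. This gives $P\asymp R$, which is finite memory. So infinite memory implies $D(R\|P)>0$.

By Lemmas E.1 and E.2, $Q^\lambda_{P,R}$ is finite-state for at most $S-2$ values of $\lambda$. At every other value, Lemma V.1 and Theorem IV.3(a) exclude optimality for all $N\ge S$ and all thresholds. ∎

Conversely, the hypothesis of Lemma E.2 implies infinite memory, since under finite memory every $Q_s$ is finite-state.

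### C. Examples and sharpness

*Proof of Corollary V.4:* Take $x,y$ empty and $w=1$.

(a) The matrix $\mathbf M^P_1$ has rank one, so $f_0(m)=1$ for $m\ge1$. For $R$, write $\mathbf M_\sigma=\mathbf T\mathbf O_\sigma$, where $\mathbf T$ is the transition matrix. The matrices $\mathbf O_0,\mathbf O_1$ are diagonal with positive diagonal entries, and are not proportional. Since $\mathbf M_1$ is positive and invertible, $f_1(m)=1+c\gamma^m$ with $\gamma\ne0$.

If $c=0$, then $\mathbf v_0$ is a right eigenvector of $\mathbf M_1$, or $\mathbf u_0$ is a left eigenvector. The first case makes $\mathbf O_0\mathbf v_0$ and $\mathbf O_1\mathbf v_0$ proportional. The second does the same for $\mathbf u_0'\mathbf T\mathbf O_0$ and $\mathbf u_0'\mathbf T\mathbf O_1$. Both are impossible, as $\mathbf v_0$ and $\mathbf u_0'\mathbf T$ are positive. So $f_1(m)\ne1$ for all $m$. The pair has infinite memory, and Theorem V.3(b) applies with $S=2$.

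(b) The sources with all entries positive are regular and form a convex set of full measure in $\mathscr F_S$. On this set $f_1(S)$ is real analytic in $R$. It equals $1$ when all entries are equal.

The computation in (a) works on any alphabet and gives a positive two-state source with $f_1(S)\ne1$. Split its states into $S$ copies in total, each entered with a fixed positive share of the probability. This preserves positivity and $f_1$. Thus $f_1(S)$ is nonconstant, and the set on which it equals $f_0(S)$ has measure zero. ∎

*Sharpness in Theorem V.3(b):* Let $P$ be the fair coin and let $G=(\mathbf M_\sigma)$ be a hidden Markov source as in Corollary V.4(a). For $k\ge1$, the substitution $\mathbf v\mapsto\mathbf M_\sigma\mathbf v$ acts on the $k+1$ monomials of degree $k$ in $(v_1,v_2)$ by a positive matrix $\mathbf A_\sigma$. Every entry of $\mathbf A_y\mathbf 1$ is $\asymp G(y)^k$. Normalizing by the Perron root and right Perron vector of $\sum_\sigma\mathbf A_\sigma$ gives a regular $(k+1)$-state source $G_k$ with $G_k(y)\asymp\kappa_k^{|y|}G(y)^k$, for some $\kappa_k>0$.

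Take $R=G_{S-1}$. The pair $(P,R)$ has infinite memory because $(P,G)$ does. By (6), $Q_{k/(S-1)}\asymp G_k$ for $1\le k\le S-2$; the exponential factors agree because both sides are probability laws. Lemma A.3 and Theorem IV.3(b) show that the $S$-state GLRT is optimal at $R$ for the $S-2$ values $\lambda=a(k/(S-1))$. ∎
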